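# Multi-Agent Graph Bandits with Arbitrary Rewards: Relays, Vertex Cuts, and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent graph bandit problem of Paschalidis, Zhang and Li, $N$ interchangeable agents walk on a graph with $K$ nodes. A line of agents can all step forward at once, which in effect carries one agent across the whole line. We ask when such relays remove the cost of the graph, and answer the question for arbitrary reward sequences, every connected graph, and all nondecreasing concave weight functions. The answer depends on one integer $\nu$, the *stranding number*. If $\nu\le1$, regret $O(\sqrt T)$ is achievable. If $\nu\ge2$, the minimax regret at polynomially long horizons is $\nu^{1/3}T^{2/3}$, up to logarithms and a factor determined by the weights. When each node pays only one agent, $\sqrt T$ regret is achievable exactly when $N\ge K-\kappa$, where $\kappa$ is the vertex connectivity.

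## I. Introduction

In a multi-armed bandit, a learner repeatedly picks an arm and sees only that arm's reward. Regret of order $\sqrt T$ is achievable even when an adversary chooses the rewards [1]. In a graph bandit the arms are nodes, and the learner must walk between them [2]. Paschalidis, Zhang and Li [3] extend this model to a team, weighting each node's reward by a function of the number of agents there. For i.i.d. rewards and concave weights, they prove regret $O(N\log T\,[\sqrt{KT}+DK])$ on graphs of diameter $D$.

Only the counts of agents matter in that model. The team can therefore shift agents along an occupied path, as in anonymous path planning [4]. *Which teams can use this to escape the constraints of the graph?* Under i.i.d. rewards the answer does not affect the exponent of $T$. We show that it determines the exponent once rewards may be correlated arbitrarily across time and nodes.

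The closest literature concerns switching costs. For one learner the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$ [5], [6]. Related bounds cover deterministic MDPs [7], metric movement costs [8], and all feedback graphs [9]. Shi, Lin and Jiao [10] obtain $\sqrt T$ regret when the learner holds two arms but is charged the loss of only one. For $N$ plays and cost $\lambda$ per switched arm, Dong and Tan [11] obtain $\tilde O((\lambda KN^2)^{1/3}T^{2/3}+KN)$. In our problem every agent's reward counts, and the cost of a move depends on where the other agents stand.

**Our Contributions.** We define the stranding number $\nu$ and show that it decides between the exponents $1/2$ and $2/3$. In the second case, our algorithm `Relay-EW` has regret $O((\nu\log(NK))^{1/3}T^{2/3})$. This bound has no factor of $D$ and no polynomial factor of $N$. We prove a lower bound with the same dependence on $\nu$ on every graph. Consequences include an exact critical team size for coverage problems, and examples where adding one agent raises the exponent.

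Section II gives the model and examples, Section III the algorithm, and Section IV the results. The main proof is in the Appendix.

## II. Problem Formulation

### A. Multi-Agent Graph Bandit with Arbitrary Rewards

Let $G$ be a connected undirected graph with self-loops, $K\ge2$ nodes and diameter $D$. A coordinator controls $N$ agents, which start at given nodes and each traverse one edge per step. An *allocation* $C=(c_1,\dots,c_K)$ lists the number of agents at each node. At time $t$ it earns
$$R_t(C)=\sum_k f_k(c_k)X_{k,t},$$
and $X_{k,t}$ is then revealed at every occupied node. The coordinator knows $G$, the $f_k$ and the horizon $T$.

We assume that $f_k(0)=0$ and that the increments $w_{k,j}=f_k(j)-f_k(j-1)$ satisfy
$$1=w_{k,1}\ge w_{k,2}\ge\dots\ge0 .$$
The table $X\in[0,1]^{K\times T}$ is arbitrary but fixed before play. Writing $C_t$ for the allocation played at time $t$, the minimax regret is
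$$\mathcal R_T^*=\inf_{\text{algorithms}}\ \sup_X\Big(\max_C\sum_tR_t(C)-\mathbb E\sum_tR_t(C_t)\Big).$$

### B. The Stranding Number

Let $C$ allocate $N-1$ agents. Two nodes $a,b$ are *linked* if some path between them has all its interior nodes occupied by $C$. In that case the team can pass from $C+e_a$ to $C+e_b$ in one step, by advancing one agent along each edge of the path. We call this a *relay*.

A count $c\ge1$ is a *corner* of $f_k$ if $w_{k,c}>w_{k,c+1}$. A *garrison* is an allocation of $N-1$ agents in which every occupied node is at a corner.

**Definition.** The *stranding number* $\nu$ is the largest number of pairwise unlinked vacant nodes, over all garrisons. If there is no garrison, $\nu=0$.

Let $\delta$ be the smallest drop $w_{k,c}-w_{k,c+1}$ at a corner $c\le N-1$, with $\delta=1$ if there is no such corner.

### C. Examples

Let $\kappa$ be the vertex connectivity of $G$, with $\kappa=K-1$ for the complete graph. For $p\ge2$, some $p$ nodes induce a disconnected subgraph if and only if $p\le K-\kappa$.

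*1) One agent.* The only garrison is empty, so $\nu$ is the independence number of $G$ and $\delta=1$.

*2) Coverage.* Let $f_k(c)=\min(c,1)$, as when one drone can serve a whole community. Then $\delta=1$. For $N\le K$, $\nu$ is the largest $j$ such that some $N-1+j$ nodes induce at least $j$ components. Hence $\nu\ge2$ exactly when $N<K-\kappa$. On a path, $\nu=\lfloor (K-N)/2\rfloor+1$.

*3) Shared capacity.* Let $f_k(c)=\min(c,m)$, as in [12]. The only corner is $m$, and $\delta=1$. If $m$ does not divide $N-1$, then $\nu=0$. Otherwise $\nu$ equals its coverage value for $1+(N-1)/m$ agents.

*4) Strictly diminishing returns.* Suppose every positive count is a corner, as in the simulations of [3], and let $N\ge2$. A garrison can sit on a single node. So $\nu\ge2$ exactly when some three nodes induce a disconnected subgraph.

## III. Learning with Relays

### A. Plans

A *slot* is a pair $s=(k,j)\in[K]\times[N]$, with reward $y_{s,t}=w_{k,j}X_{k,t}\in[0,1]$. There are $M=NK$ slots. For a vector $v$ and a set $I$ of slots, write $v(I)=\sum_{s\in I}v_s$.

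Counting the slots of $I$ at each node gives an allocation $C(I)$. It earns at least $y_t(I)$, with equality when $I$ uses the first slots of each node. The benchmark is therefore $\max_{|I|=N}\sum_ty_t(I)$.

A *plan* is a vector $x\in[0,1]^M$ with sum $N$. To *hold* $x$ is to draw an $N$-set $I$ with marginals $x$ and stay at $C(I)$.

Time is split into episodes of $B$ steps, each preceded by $K$ spare steps. Let $Y_s$ be the total reward of slot $s$ in the current episode. The algorithm keeps a score vector $\theta$ and uses the plan $x=\nabla\Phi(\theta)$, where
$$\Phi(\theta)=\frac1\Lambda\log\sum_{|J|=N-1}Z_J^\Lambda,\qquad Z_J=\sum_{s\notin J}e^{\theta(J\cup\{s\})},\qquad \Lambda=M^3 .$$
This is a nested exponential-weights potential (compare [13]). It places $N-1$ agents with a fast learning rate and the last agent with a slow one.

Put $h_s=\min(x_s,1-x_s)>0$, and let $r$ be a slot maximizing $h_s$. For a level $0<\pi\le h_r/M$, define
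$$U_\pi=\{s:x_s>1-\pi\},\qquad A_\pi=\{s:h_s\ge\pi\},\qquad n_\pi=N-|U_\pi| .$$
Two slots of $A_\pi$ are *separated* if $n_\pi=1$, $C(U_\pi)$ is a garrison, and their nodes are distinct, vacant and unlinked in it.

### B. Subroutines

For slots $s,s'$ and a time interval $W$, write $S_W=\sum_{t\in W}(y_{s,t}-y_{s',t})$.

**`Bet`$(z,\alpha,s,s',W)$.** This requires $z\pm\alpha(e_s-e_{s'})$ to be plans. Draw $\tau\in W$ uniformly. If $\tau+K\notin W$, hold $z$ throughout $W$. Otherwise:

1. Hold $z$ before time $\tau$.
2. Spend $K$ steps observing $\xi_\tau=y_{s,\tau}-y_{s',\tau+K-1}$.
3. Hold $z+\alpha\xi_\tau(e_s-e_{s'})$ for the rest of $W$.

**`Probe`$(s,s',\pi)$.** This requires $s,s'\in A_\pi$ to be distinct and not separated. Number the steps of the episode $1,\dots,B$, and put $\pi'=\max(\pi,1/(2B))$. Draw $u$ uniformly from the real interval $[-B,B]$, and let
$$W=\{t\in[B]:u\le t<u+2\pi'B\}.$$
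Choose an $(N-1)$-set $J$ with $U_\pi\subseteq J\subseteq(U_\pi\cup A_\pi)\setminus\{s,s'\}$. Let $z=1_J+(e_s+e_{s'})/2$ and $C=C(J)$, and let $a,b$ be the nodes of $s,s'$.

Toss a fair coin. On heads, run `Bet`$(z,\frac12,s,s',W)$ if $W\ne\emptyset$, and return $\hat\Delta=0$. On tails, follow the first applicable rule during $W$, and return $\hat\Delta=2\hat S/\pi'$.

1. If $n_\pi\ge2$, replace $z$ by $1_I$ for an $N$-set with $U_\pi\cup\{s,s'\}\subseteq I\subseteq U_\pi\cup A_\pi$. Hold it and set $\hat S=S_W$.
2. If $a=b$, or $C$ occupies one of them, stay at $C+e_a$ or $C+e_b$, chosen by a fair coin.
3. If $C$ has an occupied node $k$ not at a corner, stay at $C-e_k+e_a+e_b$ or $C+e_k$, chosen by a fair coin.
4. Otherwise $a$ and $b$ are linked. Use relays to play $C+e_a$ or $C+e_b$ by a fresh fair coin at every step. Let $\hat S$ be the sum of the corresponding terms $2y_{s,t}$ or $-2y_{s',t}$.

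In rules 2 and 3, at least one outcome occupies both $a$ and $b$. Fix one such outcome, and set $\hat S=2S_W$ if it occurs and $\hat S=0$ otherwise. In all cases, hold $(x-\pi z)/(1-\pi)$ outside $W$.

**`Tour`$(\ell)$.** Hold $x$, drawing the set $I$. A *circuit* is a legal closed walk of allocations starting from $C(I)$, each of which differs from $C(I)$ by the position of at most one agent. The *full circuit* sends one agent on a depth-first walk through all nodes, and has length less than $2K$.

Given a circuit of length $L$, split the episode into cells of length $\ell$. Independently draw a uniform time in each cell and run the circuit from that time. Skip the run if the previous cell's drawn time was less than $L$ steps earlier, or if the episode would end first.

For a slot $s$ whose node the circuit visits, record $y_{s,t}$ at the first visit in each run. Return $\ell$ times the sum of these records as $\tilde Y_s$.

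**Travel.** Each episode consists of a bounded number of legal pieces. Observations are used from only one piece, whose starting time and allocation can be drawn in advance. The team executes that piece in full and takes all travel time from the other pieces and the spare steps. Any two allocations are fewer than $K$ steps apart, and $0\le R_t\le N$. Travel therefore costs $O(M)$ per episode and changes no estimate.

### C. Algorithm

**Algorithm 1: `Relay-EW`.** Start from $\theta=0$. In each episode compute $x,h,r$, form $\hat Y$ as below, and update $\theta\leftarrow\theta+\eta\hat Y$. Unspecified coordinates of $\hat Y$ are zero. The parameters $B,\eta,\ell,\ell'$ are set in the Appendix.

*If $\nu\le1$:* draw $s\ne r$ uniformly, run `Probe`$(s,r,h_s/M)$, and set $\hat Y_s=(M-1)\hat\Delta$.

*If $\nu\ge2$:* let $\varepsilon=M^{-7}$. Put $A=A_\varepsilon$ if $h_r\ge M^{-6}$, and $A=\{r\}$ otherwise. Join the pairs in $A$ that are not separated. Choose a rooted spanning tree of each component, with $r$ among the roots, and write $\rho(s)$ for the root of $s$. Run one of the following modes, each with probability $1/4$. If the mode does not apply, hold $x$.

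1. Draw $s\ne r$ uniformly and run `Bet`$(x,h_s,s,r,[B])$.
2. If the forest has $q\ge1$ edges, draw one uniformly, with child $s$ and parent $s'$. Run `Probe`$(s,s',\varepsilon)$, and set $\hat Y$ to $4q\hat\Delta$ on $s$ and its descendants.
3. Run `Tour`$(\ell')$ with the full circuit. Set $\hat Y_s=4(\tilde Y_s-\tilde Y_r)$ for $s\notin A$.
4. If there are several roots, run `Tour`$(\ell)$. Use the short circuit of Lemma 3 through their nodes when $I\supseteq U_\varepsilon$, and the full circuit otherwise. Set $\hat Y_s=4(\tilde Y_{\rho(s)}-\tilde Y_r)$ for $s\in A$.

## IV. Main Results

**Theorem 1 (Minimax regret).** *The following hold for every connected graph, every team size and all weights as in Section II. The exponent $p_0$ and the implied constants are universal.*

*(a) If $\nu\le1$, then for every $T$,*
$$\mathcal R_T^*=O\big((NK)^4\sqrt{T\log (NK)}\big).$$

*(b) If $\nu\ge2$ and $T\ge(NK)^{p_0}$, then*
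$$\Omega\Big(\frac{\delta^2\,\nu^{1/3}T^{2/3}}{\log T}\Big)\le\mathcal R_T^*\le O\big((\nu\log (NK))^{1/3}T^{2/3}\big).$$

In Examples 1–3 we have $\delta=1$, so part (b) is tight up to logarithms on each individual graph. For one agent, it identifies the independence number as the quantity that plays the role of the number of arms in [6].

**Corollary 1 (Critical team sizes).** *For a fixed instance with one of the following weight families, the minimax regret is $O(\sqrt T)$ under the stated condition and $\tilde\Theta(T^{2/3})$ otherwise.*

| Weights | Condition for $O(\sqrt T)$ regret |
|---|---|
| $\min(c,1)$ | $N\ge K-\kappa$ |
| $\min(c,m)$ | $m\nmid N-1$, or $N-1\ge m(K-\kappa-1)$ |
| strictly concave, $N\ge2$ | $\kappa\ge K-2$ |

*For coverage weights with $K-\kappa\le N\le K$, moreover, $\mathcal R_T^*\le ND+O(\sqrt{NKT})$.*

*Proof.* The table follows from Theorem 1 and Section II-C.

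For the last claim, we show that any two $N$-sets of nodes are one step apart. If not, Hall's theorem gives disjoint nonempty subsets of the two sets, with no edge between them and total size at least $N+1$. Their union induces a disconnected subgraph on more than $K-\kappa$ nodes, which is impossible. After spreading out, the team can thus run the algorithm of [14], which has regret $O(\sqrt{NKT})$ for choosing and observing $N$ of $K$ adversarial arms. ∎

For example, on a path with capacity two, every even team has regret $O(\sqrt T)$, while every odd team of size at most $2K-5$ has regret $\tilde\Theta(T^{2/3})$.

**Remark 1 (The exponent $1/2$).** Let $m_k$ be the number of positive increments of $f_k$. If $N\ge\sum_km_k$, one allocation is always optimal and the regret is at most $ND$.

Otherwise the exponent in (a) cannot be lowered. Let $C$ place $N-1$ agents within these capacities, leaving room at two nodes $a,b$. Give node $k$ the constant reward $\lambda/w_{k,\min(c_k+1,m_k)}$ for a small $\lambda>0$. Then $C+e_a$ and $C+e_b$ are both optimal. Adding small independent random signs to the rewards at $a$ gives the learner nothing in expectation, but gives the better of these two allocations $\Omega(\sqrt T)$.

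**Remark 2 (A conflicting bound).** Take a star with coverage weights, reward zero at the center, and leaf rewards in $[1/2,1]$. Each change of leaf costs at least $1/2$, so this game is at least as hard as an $N$-play semi-bandit with constant switching costs. For large $N$, part (b) then contradicts the lower bound of order $(KN)^{1/3}T^{2/3}/\log T$ stated in [11, Theorem 2].

That construction gives different arms independent noise. Lemma 1 shows that a learner can profit from such noise when it persists over time. This seems the likely cause of the discrepancy, although we have not audited that proof.

*Proof Ideas.* The proof has four steps.

**Step 1: Comparisons that pay for themselves.** An estimate from one long window has high variance when the reward difference persists. `Bet` earns extra reward from that same persistence. This pays for the variance of every comparison that is not separated.

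**Step 2: The remaining comparisons.** Separation occurs only when a single agent is undecided. Relays let it inspect all separated groups in $O(\nu)$ steps. The potential charges $O(\log M)$ for learning this agent's position.

**Step 3: Summing over episodes.** If $\nu\le1$, only travel and the learning penalty remain. Otherwise we balance the frequency of tours against the variance of their estimates.

**Step 4: The lower bound.** We make a garrison too valuable to disturb and hide the best vacant node with the random walk of [6].

## V. Conclusions and Future Work

The stranding number determines when a team can learn arbitrary rewards on a graph at rate $\sqrt T$, and measures the cost when it cannot. Several quantitative questions remain. The factor $(NK)^4$ and the exponent $p_0$ are not optimized, and the bounds do not match in $\delta$. We also give no polynomial-time implementation of $\nabla\Phi$.

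## Appendix: Proof of Theorem 1

Within an episode, expectations are conditional on the past. The *surplus* $\Gamma$ of a routine is its expected episode reward, ignoring travel, minus $\langle x,Y\rangle$.

### Step 1: Comparisons that pay for themselves

**Lemma 1 (Bets).** *The expected reward of* `Bet` *on $W$ is at least*
$$\sum_{t\in W}\langle z,y_t\rangle+\frac{\alpha S_W^2}{2|W|}-O(M).$$

*Proof.* The observation steps lose at most $NK$. Put $d_t=y_{s,t}-y_{s',t}$. With all times ranging over $W$, the change of plan gains
$$\frac{\alpha}{|W|}\sum_td_t\sum_{\tau\le t-K}\xi_\tau$$
in expectation. The inner sum is within $K$ of $\sum_{\tau<t}d_\tau+d_t/2$. The claim follows from the identity $\sum_td_t(\sum_{\tau<t}d_\tau+d_t/2)=S_W^2/2$. ∎

**Lemma 2 (Probes).** `Probe` *is well defined and satisfies*
$$\mathbb E\hat\Delta=Y_s-Y_{s'},\qquad|\hat\Delta|\le16B,\qquad\Gamma\ge\frac{\pi\,\mathbb E\hat\Delta^2}{128B}-O(M).$$

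*Proof.* Each coordinate of $x$ outside $A_\pi$ is less than $\pi$ away from $0$ or $1$. Hence
$$|n_\pi-x(A_\pi)|<M\pi\le h_r. \tag{1}$$
Both $x(A_\pi)$ and $|A_\pi|-x(A_\pi)$ are at least $h_r$. So $1\le n_\pi\le|A_\pi|-1$, and the required sets $J$ and $I$ exist.

In every branch, $z$ equals $1$ on $U_\pi$ and $0$ outside $U_\pi\cup A_\pi$. Checking coordinates shows that $(x-\pi z)/(1-\pi)$ is a plan.

Each step lies in $W$ with probability $\pi'$, and $|W|\le4\pi'B$. Under each of the four rules, $|\hat S|\le2|W|$ and
$$\mathbb E[\hat S\mid W]=S_W,\qquad\mathbb E[\hat S^2\mid W]\le2S_W^2+4|W| .$$
This gives the first two claims, and also
$$\mathbb E\hat\Delta^2\le\frac{4\,\mathbb ES_W^2}{\pi'^2}+\frac{8B}{\pi'}. \tag{2}$$

Each rule earns at least $\langle z,y_t\rangle$ per step in expectation. For rule 3 this holds because $w_{k,c_k}=w_{k,c_k+1}$, so its two allocations have the same average reward as $C+e_a$ and $C+e_b$.

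If $\pi'=\pi$, the plans inside and outside $W$ average to $x$. Otherwise the discrepancy costs at most $(\pi'-\pi)NB\le N/2$. Applying Lemma 1 on heads now gives
$$\Gamma\ge\frac{\mathbb ES_W^2}{32\pi'B}-O(M).$$
Combine this with (2) and $\pi'\ge\pi$. ∎

### Step 2: The remaining comparisons

**Lemma 3 (Short circuits).** *Let $C$ be a garrison, $F$ a nonempty set of pairwise unlinked vacant nodes, and $k$ any node. Some circuit from $C+e_k$ of length at most $6\nu$ visits every node of $F$.*

*Proof.* We use the standard argument for connected dominating sets [15]. The links between vacant nodes form a connected graph, because $G$ is connected. Extend $F$ to a maximal independent set $F'$ of that graph. Then $|F'|\le\nu$, and every vacant node is within one link of $F'$.

It follows that $F'$ is connected by hops of at most three links. Doubling a spanning tree of these hops gives a closed walk through $F'$ with at most $6(\nu-1)$ relays. From $k$, one relay reaches a nearest vacant node and one more reaches $F'$. The return takes two more. ∎

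**Lemma 4 (Tours).** *Suppose $L\le\ell$, $\ell$ divides $B$, and $B\le\ell^2$. Conditionally on $I$,* `Tour`$(\ell)$ *loses at most $LB/\ell$ relative to staying at $C(I)$, and*
$$0\le\tilde Y_s\le B,\qquad|\mathbb E\tilde Y_s-Y_s|\le3L^2,\qquad\operatorname{Var}\tilde Y_s\le B\ell .$$

*Proof.* Moving one agent loses at most $1$ per step, which gives the first claim.

Set rewards after the episode to zero. Without skipping, $\mathbb E\tilde Y_s$ would be the sum defining $Y_s$, shifted by fewer than $L$ steps. It would thus be within $L$ of $Y_s$. Skipping at the end changes the mean by at most $L$. Any other skip has probability at most $L^2/\ell^2$ per cell, so these change the mean by at most $L^2B/\ell^2\le L^2$.

Finally, $\tilde Y_s$ is a sum of $B/\ell$ terms in $[0,\ell]$, and nonconsecutive terms are independent. Its variance is at most $3(B/\ell)\ell^2/4$. ∎

**Lemma 5 (The potential).** *The gradient $x=\nabla\Phi(\theta)$ is a plan, $\Phi(\theta)\ge\max_{|I|=N}\theta(I)$, and $\Phi(0)\le2\log M$. If $\|v\|_\infty\le M^{-4}/10$, the remainder $Q(v)=\Phi(\theta+v)-\Phi(\theta)-\langle x,v\rangle$ satisfies*
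$$Q(v)\le M^4\sum_sh_sv_s^2. \tag{3}$$
*If, in addition, $x_s>1-M^{-7}$ on some set $U$ of $N-1$ slots, then*
$$Q(v)=O\Big(\sum_s(x_s+1/M)\,v_s^2\Big). \tag{4}$$

*Proof.* The two bounds on $\Phi$ are immediate from its definition. Draw $J$ with probability $P(J)\propto Z_J^\Lambda$. Then draw $s\notin J$ with probability $q_J(s)=e^{\theta(J\cup\{s\})}/Z_J$, and put $I=J\cup\{s\}$. Differentiation gives $x=\mathbb E1_I$ and
$$\nabla^2\Phi[v,v]=\mathbb E\operatorname{Var}(v(I)\mid J)+\Lambda\operatorname{Var}(m_J),\qquad m_J=\mathbb E[v(I)\mid J]. \tag{5}$$
Along the segment from $\theta$ to $\theta+v$, each probability $P(J)q_J(s)$ changes by a factor of at most $e^{2(N\Lambda+1)\|v\|_\infty}<2$. So $x_s$ and $1-x_s$ at most double.

The right side of (5) is at most $\Lambda\operatorname{Var}v(I)\le\Lambda M\sum_sh_sv_s^2$, by Cauchy–Schwarz. Taylor's theorem gives (3).

For (4), work at any point of the segment. The first term of (5) is at most $\sum_sx_sv_s^2$. The second is at most $\Lambda\sum_JP(J)(m_J-m_U)^2$. Put $b_J=\Pr(U\not\subseteq I\mid J)$, so that
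$$\sum_JP(J)b_J\le2NM^{-7}.$$
The sets $J\ne U$ fall into three cases.

*Case 1: $|U\setminus J|\ge2$.* Then $b_J=1$, and $|m_J-m_U|\le2Nb_J\|v\|_\infty$.

In the other cases $J=(U\setminus\{s'\})\cup\{s\}$ and $q_J(s')=1-b_J$. Put $\gamma=1-q_U(s)$. Comparing both means with $v(U\cup\{s\})$ gives
$$|m_J-m_U|\le2(b_J+\gamma)\|v\|_\infty .$$

*Case 2: $\gamma\le2b_J$.* Then $|m_J-m_U|\le6b_J\|v\|_\infty$.

*Case 3: $\gamma>2b_J$.* Then $|m_J-m_U|\le3\gamma\|v\|_\infty$, and
$$P(J)\le\Big(\frac{Z_J}{Z_U}\Big)^\Lambda=\Big(\frac{1-\gamma}{1-b_J}\Big)^\Lambda\le e^{-\Lambda\gamma/2}.$$

Cases 1 and 2 together contribute at most $72\Lambda N^3M^{-7}\|v\|_\infty^2$. Case 3 has at most $M^2$ sets, each contributing at most $9\Lambda\gamma^2e^{-\Lambda\gamma/2}\|v\|_\infty^2\le20\|v\|_\infty^2/\Lambda$. Both totals are $O(\|v\|_\infty^2/M)$, which proves (4). ∎

### Step 3: Summing over episodes

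Suppose that in every episode $|\mathbb E\hat Y_s-(Y_s-Y_r)|\le b$ for all $s$. Telescoping $\Phi$ shows that, for every $N$-set $I$,
$$\sum_{\text{episodes}}\langle1_I-x,\hat Y\rangle\le\frac{2\log M}{\eta}+\sum_{\text{episodes}}\frac{Q(\eta\hat Y)}{\eta}.$$
The vector $1_I-x$ has sum zero and $\ell_1$-norm at most $2N$. Adding travel, spare steps and a final incomplete episode, the regret is at most
$$\frac{2\log M}{\eta}+\sum_{\text{episodes}}\mathbb E\Big[\frac{Q(\eta\hat Y)}{\eta}-\Gamma\Big]+O\Big(\frac{(M+Nb)T}{B}+NB+M\Big). \tag{6}$$

*Proof of (a).* Since $\nu\le1$, no pair is ever separated. Lemma 2 applies and gives $b=0$. Take $\eta=1/(160M^7B)$, so that $\|\eta\hat Y\|_\infty\le M^{-4}/10$. For the chosen slot $s$ and $\pi=h_s/M$, (3) gives
$$\frac{Q(\eta\hat Y)}{\eta}\le\eta M^7\pi\hat\Delta^2=\frac{\pi\hat\Delta^2}{160B}.$$
By Lemma 2, the surplus covers the expectation of this term up to $O(M)$. Thus (6) is $O(M^7B\log M+MT/B)$.

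If $T\ge M^6\log M$, take $B=\lceil\sqrt{T/(M^6\log M)}\rceil$. Otherwise the trivial bound $NT$ suffices. ∎

*Proof of the upper bound in (b).* Put $\bar R=(\nu\log M)^{1/3}T^{2/3}$ and $\eta=(\log M)/\bar R$. Let $B$, $\ell$ and $\ell'$ be the least powers of two that are at least $\sqrt T$, $\nu T/\bar R$ and $M\ell$, respectively. For a large enough universal $p_0$,
$$K^4\le B,\qquad 6K\le\ell\le\ell'\le B\le\ell^2,\qquad\eta B\le c\,M^{-14},$$
where $c>0$ is any prescribed universal constant.

Since $\|\hat Y\|_\infty\le64MB$, Lemma 5 applies. By Lemma 4, a tour estimate has mean squared error $O(B\ell)$ in mode 4 and $O(B\ell')$ in mode 3.

Next we bound the bias. Mode 2 contributes exactly $Y_s-Y_{\rho(s)}$ to $\mathbb E\hat Y_s$ for $s\in A$. Up to $O(K^2)$, mode 4 contributes $Y_{\rho(s)}-Y_r$ for $s\in A$, and mode 3 contributes $Y_s-Y_r$ for $s\notin A$. So $b=O(K^2)$.

Let $V=\sum_sh_s(Y_s-Y_r)^2$. We bound $\mathbb E[Q/\eta]-\Gamma$ in each mode.

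*Mode 1.* Here $Q=0$, and Lemma 1 gives the bound $-V/(2MB)+O(M)$.

*Mode 2.* By (3), $Q/\eta\le16\eta M^7\hat\Delta^2$. The surplus is at least $M^{-7}\mathbb E\hat\Delta^2/(128B)-O(M)$. For $c\le1/2048$, the bound is $O(M)$.

*Mode 3.* Slots outside $A$ have $h_s\le M^{-6}$. By (3),
$$\mathbb E[Q/\eta]=O\big(\eta M^4(V+M^{-5}B\ell')\big)=O(\eta M^4V+\eta B\ell).$$
The circuits lose at most $2KB/\ell'\le2B/\ell$.

*Mode 4.* Distinct roots are separated. So $|U_\varepsilon|=N-1$, $C(U_\varepsilon)$ is a garrison, and Lemma 3 applies to the roots' nodes. The full circuit is needed with probability at most $N\varepsilon$. The circuits therefore lose $O(\nu B/\ell)$ in expectation.

By (1), $x(A)\le2$. Every root has $h_{\rho(s)}\ge\varepsilon$, so $(Y_{\rho(s)}-Y_r)^2\le M^7V$. Since $\hat Y$ is supported on $A$, (4) gives
$$\mathbb E[Q/\eta]=O(\eta M^7V+\eta B\ell).$$

For small $c$, the negative term from mode 1 cancels all the terms in $V$. Hence (6) is
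$$O\Big(\frac{\log M}{\eta}+\eta\ell T+\frac{\nu T}{\ell}+M^2\sqrt T\Big)=O(\bar R).\qquad∎$$

### Step 4: The lower bound

Fix a garrison $C$ with a set $F$ of $\nu\ge2$ pairwise unlinked vacant nodes.

For distinct $a,b\in F$, the allocations $C+e_a$ and $C+e_b$ are not one step apart. To see this, consider $a$ together with all occupied nodes reachable from it through occupied nodes. This set is adjacent neither to $b$ nor to any other occupied node. Its agents would all have to remain in it, yet $C+e_b$ has one agent fewer there.

**Construction.** Put $\lambda=\delta/2$ and $g=\delta^2/4$. Give each occupied node $k$ the constant reward $\delta/(w_{k,c_k}+w_{k,c_k+1})\le1$. Give vacant nodes outside $F$ reward $0$. Outside $F$, every slot filled by $C$ is then worth at least $\lambda+g$, and every other slot at most $\lambda-g$.

We use the multi-scale random walk of [6]. Let $p(t)$ be $t$ minus its largest power-of-two divisor. Set $\Xi_0=0$ and $\Xi_t=\Xi_{p(t)}+\zeta_t$, with independent standard Gaussians $\zeta_t$. Put $H=\lfloor\log_2T\rfloor+1$. By [6, Lemma 2], each $\Xi_t$ is a sum of at most $H$ increments, and each time lies in at most $H$ of the intervals $(p(t),t]$.

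Let $Z_{a,t}$ be further independent standard Gaussians, and put
$$\sigma=\frac g{40H},\qquad\beta=\sigma(\nu/T)^{1/3}.$$
For $\chi\in F\cup\{0\}$, the law $P_\chi$ gives node $a\in F$ the reward
$$\lambda+\sigma(\Xi_t+Z_{a,t})+\beta\,1\{a=\chi\},$$
clipped to $[\lambda-g,\lambda+g]$. Fix an algorithm with worst-case regret $\mathcal R$. Its actions are functions of its own randomness and of the unclipped values at the nodes it has visited.

**The cost of leaving the garrison.** At time $t$, let $j_t$ be the number of agents on $F$, and put $d_t=\sum_{k\notin F}|c_{k,t}-c_k|$. Then $|j_t-1|\le d_t$. Also, $d_t=0$ exactly when $C_t=C+e_b$ for some $b\in F$. Comparing slot values with $\lambda$ gives, for every $a\in F$,
$$R_t(C+e_a)-R_t(C_t)\ge gd_t+(X_{a,t}-\lambda)-\sum_{b\in F}c_{b,t}(X_{b,t}-\lambda). \tag{7}$$

Each of $|\sigma\Xi_t|$ and $|\sigma Z_{b,t}|$ exceeds $g/4$ with probability at most $2T^{-50}$, and no clipping occurs unless one of them does. We may therefore remove the clipping in (7) and bound $|(j_t-1)\sigma\Xi_t|$ by $gd_t/4$. By Cauchy–Schwarz, the total expected error over all steps is at most $g$. The terms in $Z_{b,t}$ have mean zero, because $C_t$ is chosen before they are drawn.

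Under $P_0$, what remains is at least $gd_t/2$. Under $P_a$, it is at least $3gd_t/4+\beta(1-c_{a,t})$. This is at least $\beta\,1\{C_t\ne C+e_a\}$, since $c_{a,t}\le d_t+1$ and $\beta\le g/40$.

Write $\mathcal D=\sum_td_t$ and $T_a=\#\{t:C_t=C+e_a\}$. We have shown
$$\mathcal R+g\ge\frac g2\,\mathbb E_0\mathcal D,\qquad\mathcal R+g\ge\beta\,(T-\mathbb E_aT_a). \tag{8}$$

**The information gained.** Let $O_t$ be the set of occupied nodes of $F$, with $O_0=\emptyset$. For a fixed pattern $O=(O_t)$, the unclipped observations under $P_0$ and $P_a$ are Gaussian with the same nonsingular covariance. Call their KL divergence $\mathcal K_a(O)$.

In the chain rule for $\mathcal K_a(O)$, the term for time $t$ depends on $O_1,\dots,O_t$ but not on the observed values. For the adaptive algorithm, the divergence between transcripts is therefore $\mathrm{KL}_a=\mathbb E_0\mathcal K_a(O)$.

To bound $\mathcal K_a(O)$, put $\phi_t=1\{O_t=\{a\}\}$. The following two shifts turn the observations under $P_0$ into those under $P_a$:

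- add $(\beta/\sigma)(\phi_t-\phi_{p(t)})$ to each $\zeta_t$;
- add $\beta/\sigma$ to $Z_{a,t}$ whenever $a\in O_t$ and $|O_t|\ge2$.

By data processing and the interval property of the walk,
$$\mathcal K_a(O)\le\frac{\beta^2}{2\sigma^2}\Big(H\,\#\{t:\phi_t\ne\phi_{t-1}\}+\#\{t:a\in O_t,\ |O_t|\ge2\}\Big).$$

If $O_t\ne O_{t-1}$ with $t\ge2$, then $d_t+d_{t-1}\ge1$, by the first observation of this step. Each such change affects $\phi$ for at most two nodes $a$. If $|O_t|\ge2$, then $|O_t|\le d_t+1\le2d_t$. Summing over $a$ gives
$$\sum_{a\in F}\mathrm{KL}_a\le3H(\nu/T)^{2/3}(1+\mathbb E_0\mathcal D). \tag{9}$$

**Conclusion.** If $1+\mathbb E_0\mathcal D>\nu^{1/3}T^{2/3}/(24H)$, the first inequality in (8) gives the lower bound.

Otherwise (9) is at most $\nu/8$. Since $\sum_aT_a\le T$, the inequalities of Pinsker and Jensen give
$$\frac1\nu\sum_{a\in F}\mathbb E_aT_a\le\frac T\nu+T\sqrt{\frac1{2\nu}\sum_a\mathrm{KL}_a}\le\frac{3T}4 .$$
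The second inequality in (8) then yields
$$\mathcal R+g\ge\frac{\beta T}4=\frac{\delta^2\nu^{1/3}T^{2/3}}{640H}.$$
For $T\ge M^{p_0}$, the additive terms of order $g$ are absorbed in both cases. This completes the proof of Theorem 1. ∎
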